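# A Sharp Threshold for the Mean Number of Bounded Equilibria of Quantile Social Autoregression on Random Directed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantile models of peer effects are studied under the restriction $|\lambda|<1$ on the peer-effect coefficient, which makes the equilibrium map a contraction. We ask what happens without it. We consider $n$ nodes whose disturbances are i.i.d. with a regular density. Each node independently names about $d$ random peers, where $n^\eta\le d\le n^{1-\eta}$. For fixed $\lambda\ne1$, we count the equilibria whose social norms stay within a fixed, sufficiently large bound. The answer is governed by the limiting weight $\alpha$ with which the sample quantile interpolates between two order statistics. Put $\lambda_c=[\mathrm E\{\alpha^2+(1-\alpha)^2\}]^{-1/2}$. If $|\lambda|<\lambda_c$, the mean count has an explicit finite limit. If the degrees are also equal, there is exactly one bounded equilibrium with probability tending to one. If $|\lambda|>\lambda_c>1$, the mean count is $\exp\{\Theta(n/\sqrt d)\}$. For equal degrees without interpolation, $\lambda_c=1$ and we find the exact exponent. The threshold for the median is therefore $\sqrt2$ for an even common degree and $1$ for an odd one. Above the threshold, the results concern the mean count and not the typical count.

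## 1. INTRODUCTION

### *1.1. Background and Related Literature*

A model of peer effects is a system of simultaneous equations, so it predicts behaviour only once its solutions are understood. In the linear-in-means (LIM) model (Manski, 1993), each response depends on the average response of the peers. Wang, Huang, Lan and Tsai (2026) replace the average by a linearly interpolated sample quantile, and call the result the quantile social autoregressive (QSAR) model. They prove that its equilibrium is unique when the peer-effect coefficient satisfies $|\lambda|<1$. Houndetoungan (2025, Proposition 3.1) and Herstad, Houndetoungan and Shin (2026, Proposition 1) prove the corresponding statements for several quantiles and for general rank weights. All three arguments use a contraction in the supremum norm.

For games in which agents respond to sums or averages, contraction is known to be conservative. Spectral conditions give uniqueness under much stronger competition (Bramoullé, Kranton and D'Amours, 2014; Parise and Ozdaglar, 2019). We know of no counterpart for quantile norms. Strong competition is of practical interest, since the restaurant estimates of Wang et al. (2026) lie between $-0.6$ and $-0.7$. The classical theory of piecewise linear systems asks for a unique solution at every value of the disturbances (Gouriéroux, Laffont and Monfort, 1980). In a large network, uniqueness may instead hold for all but a vanishing fraction of those values.

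The closest results come from the study of random dynamical systems. Wainrib and Touboul (2013) argued that the mean number of equilibria of a random neural network passes abruptly from one to exponentially many; see also the recent preprint arXiv:2612.43803. Fyodorov and Khoruzhenko (2016) established such a transition for Gaussian vector fields. Those systems are smooth and densely coupled. Marcus et al. (2026) count fixed points of sparse Boolean networks. In the QSAR model, each node responds at the margin to only two peers, and the equilibrium itself decides which two.

### *1.2. Novelty, Challenges, and Contributions*

We ask how many bounded equilibria the QSAR model has on a random directed network when $|\lambda|$ exceeds one. Wang et al. (2026) interpolate in order to make the norm continuous in the quantile level. The interpolation changes a norm by at most one spacing between order statistics. Nevertheless, it alone determines the threshold for the mean number of bounded equilibria.

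Under the assumptions of Section 2, we obtain three results.

(a) Below the threshold, the mean number has an explicit limit. With equal degrees, the bounded equilibrium is unique with high probability, and it is locally stable if $\lambda<1$.

(b) Above the threshold, the logarithm of the mean number has order $n/\sqrt d$, provided that the interpolation does not vanish in the limit. For equal degrees without interpolation we also find the constant.

(c) With independent directed links, the threshold depends on the quantile level only through its denominator. It is discontinuous at every rational level.

There are two main challenges. First, without contraction we have no bound on where solutions lie. We locate them by a counting argument and obtain existence from Brouwer degree.

Second, the count involves the absolute determinant of a sparse non-Hermitian matrix. Below the threshold we adapt the characteristic-polynomial method of Bordenave, Chafaï and García-Zelada (2022) and its Poisson version due to Coste (2023). That method stops at the threshold. Beyond it, we bound a regularized determinant by showing that a distributional equation has no approximate solution. We then remove the regularization by replacing rows, which avoids any estimate of the least singular value.

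### *1.3. Organization*

Section 2 states the model and assumptions. Section 3 reduces the count to a determinant. Section 4 gives the main theorems, Section 5 evaluates them on two network designs, and Section 6 concludes. All proofs are in the supplementary material that follows.

## 2. The QSAR Model on a Random Network

### *2.1. Notation and Model*

Node $i\in\{1,\dots,n\}$ has a set $\mathcal A_i$ of $d_i$ peers, with $i\notin\mathcal A_i$. Fix a quantile level $z\in(0,1)$. Put $k_i=\lfloor1+(d_i-1)z\rfloor$, and let $\alpha_i$ be the fractional part of $(d_i-1)z$. For $y\in\mathbb R^n$, let $y_{i,(k)}$ be the $k$-th smallest value among the peers of $i$. The quantile social norm is
$$y_i^\dagger=(1-\alpha_i)\,y_{i,(k_i)}+\alpha_i\,y_{i,(k_i+1)}.$$
We call the two peers in this formula the *pivots* of $i$. Ties are broken by label. An *equilibrium* is a solution of
$$y=\lambda y^\dagger+U,\tag{2.1}$$
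where $U_i=X_i^\top\beta+\varepsilon_i$ collects the covariates and the error. Throughout, $\lambda\ne1$ is a fixed real number.

We write $m=n/\sqrt d$, and $\varphi$ is the standard normal density. The letters $c$ and $C$ denote positive constants that do not depend on $n$.

### *2.2. Assumptions and Bounded Equilibria*

**Assumption 1: (Independent Nominations)** We have $n^\eta\le d\le n^{1-\eta}$ for a fixed $\eta>0$. The sets $\mathcal A_i$ are independent. The degrees have a common law on $[d/2,2d]$, and given $d_i$ the set $\mathcal A_i$ is a uniform $d_i$-subset of the other nodes. The weight $\alpha_1$ converges in law to some $\alpha\in[0,1]$.

**Assumption 2: (Disturbance Regularity)** The $U_i$ are i.i.d. and independent of the network. Their density $f=f_n$ is positive, and $\log f$ has Lipschitz constant $O(\log n)$. Moreover, $f_n$ converges locally uniformly to a positive probability density, whose $z$-quantile we denote by $u_z$.

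Assumption 2 covers the logistic, Laplace and Student laws. It also covers a normal law whose log-density is continued linearly outside $[-\log n,\log n]$. This change affects the sample with probability $o(1)$, so our statements in probability hold for exactly normal disturbances too.

The population value of the norm is $w_*=u_z/(1-\lambda)$. Fix any $M>|w_*|$. An equilibrium is *bounded* if $\max_i|y_i^\dagger|\le M$. Let $N$ be the number of bounded equilibria. None of the limits below depends on $M$.

The mean of $N$ has a statistical meaning. By the area formula, it is the integral of the usual change-of-variables likelihood over bounded profiles, averaged over networks. Its excess over one therefore measures incoherency, as in Tamer (2003).

**Remark: (Comparison with the LIM Model)** Let $W$ be the row-normalized adjacency matrix. Under Assumption 1, the matrix Bernstein inequality gives $\|W-\mathrm EW\|=O_p(d^{-1/2}\log n)$. The symmetric matrix $\mathrm EW$ has eigenvalues $1$ and $-1/(n-1)$. Hence, for every fixed $\lambda\ne1$, the LIM equilibrium is unique with probability tending to one. The transition below has no LIM counterpart at fixed $\lambda$.

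## 3. Localization and the Counting Formula

### *3.1. Localization*

Put $\tau=d^{-1/8}$ and $\epsilon=(\log n)^{-2}$. Rank all $n$ coordinates of $y$. A node is *central* if its rank is within $\tau n$ of $nz$, and otherwise it is *low* or *high*. A node is *exceptional* if one of its pivots is not central. Let $y_-$ and $y_+$ be the extreme central values, and let $y_\circ$ be the value of rank $\lceil nz\rceil$. Fix $\gamma\in(0,M-|w_*|)$ and define
$$\Omega=\{y:\ y_+-y_-\le\epsilon,\ |y_\circ-w_*|\le\gamma\}.$$

Let $\psi$ be the projection of $\mathbb R$ onto $[-M,M]$. For $s\in[0,1]$, define
$$T_s(y)_i=y_i-\lambda w_i^s(y),\qquad w_i^s(y)=s\,\psi(y_i^\dagger)+(1-s)\,\psi(y_\circ).$$
Every bounded equilibrium solves $T_1(y)=U$. Let $B$ be the Jacobian matrix of $y\mapsto\psi(y^\dagger)$, and put
$$D(\zeta)=\det(I-\zeta B).$$

Let $N^+$ be the number of solutions of $T_1(y)=U$ in $\Omega$. Let $N^-$ count those that have no exceptional node. For large $n$ the latter are bounded equilibria.

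**Proposition 1 (Localization).** *Under Assumptions 1–2, there is an event $\mathcal E$ with $\mathrm P(\mathcal E)\to1$ and $\mathrm E\{(N+N^+)1_{\mathcal E^c}\}\to0$. On $\mathcal E$, every bounded equilibrium lies in $\Omega$, and*
$$\sum_{y\in\Omega:\ T_1(y)=U}\operatorname{sign}D(\lambda)=\operatorname{sign}(1-\lambda).$$

The proof is in Section S2. In particular,
$$\mathrm EN^-\le\mathrm EN\le\mathrm EN^++o(1).\tag{3.1}$$

### *3.2. Reduction to a Sparse Determinant*

Fix $y\in\Omega$ with distinct coordinates, and label the nodes by rank. Let $\mathrm P_y$ be the law of the network after reweighting by $\prod_if\{y_i-\lambda\psi(y_i^\dagger)\}$. The peer sets remain independent under $\mathrm P_y$. Let $\mu_i$ be the resulting law of $(J_i,J_i',d_i)$, where $J_i<J_i'$ are the pivots of $i$.

Row $i$ of $B$ is $(1-\alpha_i)e_{J_i}+\alpha_ie_{J_i'}$, except that it may be zero when $i$ is exceptional. Let $\mu$ be the law of the triple $(J,J',d_0)$ for an unweighted peer set drawn from all $n$ nodes.

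**Proposition 2 (Counting formula).** *Suppose Assumptions 1–2 hold.*

*(i) Uniformly in $y$ and $i$, we have $\mu_i=\{1+o(1)\}\mu$ on the triples whose pivots are central and different from $i$. All other triples together have $\mu_i$-mass at most $\exp(-cd^{3/4})$.*

*(ii) There is a probability measure $\omega$ on $\Omega$ such that, for every nonnegative function $\phi$ of $y$ and the network,*
$$\mathrm E\sum_{y\in\Omega:\ T_1(y)=U}\phi=\frac{1+o(1)}{|1-\lambda|e^{\lambda}}\int\mathrm E_y\{\phi\,|D(\lambda)|\}\,\omega(dy).\tag{3.2}$$
*The $o(1)$ term does not depend on $\phi$.*

The proof is in Section S3. Part (i) explains why the disturbance density does not appear in the results.

## 4. Theoretical Results

Define
$$v=\mathrm E\{\alpha(1-\alpha)\},\qquad\sigma^2=\mathrm E\{\alpha^2+(1-\alpha)^2\}=1-2v,\qquad\lambda_c=1/\sigma.$$
Thus $1\le\lambda_c\le\sqrt2$. For intuition, perturb the two pivots of a node slightly and independently. The node passes on the perturbation with its variance multiplied by $\lambda^2\sigma^2$ on average.

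### *4.1. Below the Threshold*

Let $\nu$ be the sum of the laws of $\alpha$ and $1-\alpha$, a measure of mass two. Let $\nu_l$ be the image of $\nu^{\otimes l}$ under multiplication of the coordinates. Then $\int x\,d\nu_l=1$ and $\int x^2d\nu_l=\sigma^{2l}$.

**Theorem 1 (Finite limit).** *Suppose Assumptions 1–2 hold, $\lambda\ne1$ and $|\lambda|<\lambda_c$. Then $N$ is odd with probability tending to one, and*
$$\mathrm EN\to L(\lambda):=\exp\Big\{\sum_{l\ge2}\frac2l\int(\lambda^lx-1)_+\,\nu_l(dx)\Big\}<\infty.$$

The $l$-th term comes from cycles of $l$ nodes in which each node is a pivot of the previous one. Such a cycle contributes only if its gain $\lambda^lx$ exceeds one. With equal degrees, this cannot happen below the threshold.

**Theorem 2 (Uniqueness without contraction).** *In the setting of Theorem 1, suppose that $\alpha$ is nonrandom, as it is when all degrees are equal. Then $\mathrm P(N=1)\to1$. If also $\lambda<1$, then with probability tending to one the bounded equilibrium is locally asymptotically stable under the adjustment $\dot y=U+\lambda y^\dagger-y$.*

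Both theorems are proved in Section S4.

### *4.2. Above the Threshold*

**Theorem 3 (Exponential growth).** *Suppose Assumptions 1–2 hold, $v>0$ and $|\lambda|>\lambda_c$. There are constants $0<c<C$ such that, for all large $n$,*
$$\exp(cn/\sqrt d)\le\mathrm EN\le\exp(Cn/\sqrt d).$$

The scale $n/\sqrt d$ is the order of the number of nodes that are likely to serve as pivots. Without interpolation, the constant can be computed.

**Theorem 4 (Exact exponent).** *Suppose Assumptions 1–2 hold, all degrees equal $d$, and $(d-1)z$ is an integer. If $|\lambda|>1$, then*
$$\frac{\log\mathrm EN}{n\sqrt{z(1-z)/d}}\to\Sigma(\lambda):=\max_{t\ge0}\Big[\int_{\mathbb R}\log\{1+|\lambda|t\varphi(x)\}\,dx-t\Big]>0.$$

The proofs are in Sections S5 and S6. By Proposition 1, the multiplicity is confined to a small scale. With high probability, every bounded equilibrium has all but $o(n)$ of its norms within $o(1)$ of $w_*$.

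## 5. Numerical Analysis

We evaluate the threshold for two designs. The values come from the formula for $\lambda_c$; no simulation is involved.

**Example 1** (Fixed-Degree Network). Each node names exactly $d$ peers, and the fractional part of $(d-1)z$ tends to $\alpha$. Then $\lambda_c=\{\alpha^2+(1-\alpha)^2\}^{-1/2}$. For the median with $d$ even, Theorem 2 gives a unique and locally stable bounded equilibrium for $-\sqrt2<\lambda<1$. For $d$ odd, Theorem 4 gives exponential growth of $\mathrm EN$ as soon as $|\lambda|>1$.

**Example 2** (Independent Directed Links). Each link is present independently with probability $d/(n-1)$. We condition on all degrees lying in $[d/2,2d]$, an event of probability $1-o(1)$. For an integer $h$, the Fourier coefficient $\mathrm E\exp(2\pi\mathrm ih\alpha_1)$ tends to zero unless $hz$ is an integer. Thus $\alpha$ is uniform on $[0,1]$ for irrational $z$. If $z=p/q$ in lowest terms, it is uniform on $\{0,1/q,\dots,1-1/q\}$, and $v=(1-q^{-2})/6$. Therefore
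$$\lambda_c=\sqrt{\frac{3q^2}{2q^2+1}}\quad\text{if }z=p/q,\qquad\lambda_c=\sqrt{\frac32}\quad\text{if }z\text{ is irrational}.$$
Here $\nu_2$ charges every neighbourhood of one, so $L(\lambda)>1$ for $1<|\lambda|<\lambda_c$.

**Table 1.** Values of $\lambda_c$ at the quantile levels simulated by Wang et al. (2026).

| Network | $z=0.3$ | $z=0.5$ | $z=0.7$ |
|---|---|---|---|
| Fixed degree, $d\equiv4 \pmod{10}$ | 1.104 | 1.414 | 1.104 |
| Fixed degree, $d\equiv5 \pmod{10}$ | 1.213 | 1.000 | 1.213 |
| Independent directed links | 1.222 | 1.155 | 1.222 |

## 6. Concluding Remark

On random directed networks, the interpolation weights decide how strong a quantile peer effect can be before the mean number of bounded equilibria explodes.

Three questions remain open. First, we have not shown that a typical sample has many equilibria above the threshold. Mean and typical counts can differ; see the replica calculation of Lacroix-A-Chez-Toine, Le Doussal and Ros (2026) for other systems. Second, we have not excluded equilibria whose norms diverge with $n$. Third, our proofs need independent peer sets, so they do not cover undirected networks such as those in the numerical work of Wang et al. (2026).

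## Supplementary Material

### *S1. The Ranks of the Pivots*

Put $\pi_j=\mu(j\in\{J,J'\})$, so that $\sum_j\pi_j=2$.

**Lemma 1.** *Fix $K>0$.*

*(a) $\pi_j\le Cm^{-1}\exp\{-c(j-nz)^2/m^2\}$ for all $j$.*

*(b) $\mu(J=a,J'=b\mid d_0)\ge c_Kd/(mn)$ if $|a-nz|\le Km$ and $0<b-a\le3n/d$.*

*(c) If $d_0\equiv d$ and $m_z=m\sqrt{z(1-z)}$, then $\mu(J=j)\sim m_z^{-1}\varphi\{(j-nz)/m_z\}$ uniformly for $|j-nz|\le Km$.*

*(d) Given $d_0$ and central values for one or both pivots, any other specified node is a peer with probability $O(d/n)$.*

*Proof.* A uniform $d_0$-subset is a Bernoulli$(d_0/n)$ sample conditioned on its size. Let $\operatorname{bin}(s,h)$ be the probability of $h$ successes in $s$ such trials, and let $k=\lfloor1+(d_0-1)z\rfloor$. Then
$$\mu(J=j\mid d_0)=\frac{d_0}n\,\frac{\operatorname{bin}(j-1,k-1)\operatorname{bin}(n-j,d_0-k)}{\operatorname{bin}(n,d_0)},$$
and the same holds for $J'$ with $k+1$ in place of $k$. Similarly,
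$$\mu(J=a,J'=b\mid d_0)=\Big(\frac{d_0}n\Big)^2\Big(1-\frac{d_0}n\Big)^{b-a-1}\frac{\operatorname{bin}(a-1,k-1)\operatorname{bin}(n-b,d_0-k-1)}{\operatorname{bin}(n,d_0)}.$$
For $h\asymp d$ and $s\le n$, Stirling's formula gives $\operatorname{bin}(s,h)\le Cd^{-1/2}\exp\{-c(h-sd_0/n)^2/d\}$. It gives the local normal approximation when $h-sd_0/n=O(\sqrt d)$. This proves (a)–(c). For (d), the remaining peers are uniform subsets of the ranks on either side, and each side contains at least $cn$ ranks. ∎

The set $\mathcal A_i$ can be coupled with a peer set drawn from all $n$ nodes so that they differ with probability at most $2d/n$. Its law is also at most $1+O(d/n)$ times the law of that set. By (a), for fixed $y$ each node is exceptional with probability at most $\exp(-cd^{3/4})$.

### *S2. Proof of Proposition 1*

The maps $T_0$ and $T_1$ are piecewise affine. Almost surely, $U$ avoids the images of their singular pieces and of the boundaries of their pieces. All solutions are then nondegenerate, and $T_1(y)=U$ has at most $(3n^2)^n$ of them.

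Call $y$ *relevant* if $[y_-,y_+]$ meets $[-M,M]$, and call $y_+-y_-$ its *width*. A node is *ordinary* if it is neither central nor exceptional.

**Step 1: few nodes are exceptional.** Let $\mathcal E_1$ be the event that every $y$ has at most $\tau n$ exceptional nodes. Being exceptional depends on $y$ only through the partition into low, central and high nodes. A union bound over partitions and sets of nodes gives
$$\mathrm P(\mathcal E_1^c)\le6^n\exp(-cd^{3/4}\tau n)\le\exp(-cnd^{5/8}).$$
Hence $\mathcal E_1^c$ contributes $o(1)$ to the mean number of solutions. We work on $\mathcal E_1$ from now on.

**Step 2: wide solutions are rare.** Let $t\in\{\epsilon,\epsilon^2\}$. To a solution of $T_s(y)=U$ attach a *record*, consisting of:

- the ordered list of central nodes;
- the exceptional nodes, their pivots, and whether they are low, central or high;
- for each central node and each pivot, whether its norm is below, inside or above $[-M,M]$;
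- roundings $\tilde s$ of $s$ and $\tilde w_j$ of $w_j^s(y)$, for central $j$, to multiples of $1/n$.

There are at most $\exp(C\tau n\log n)$ records. A *division* assigns the ordinary nodes to the low and high sides, in the correct numbers.

At $s=1$, a record and a division correspond to at most one solution. Indeed, together with the network they determine the pivots of every node. The equations of the pivots then form a closed linear system with determinant $D(\lambda)\ne0$, and its solution determines all of $y$.

Fix a record and condition on the disturbances of its central nodes. Put $\tilde y_j=U_j+\lambda\tilde w_j$ for central $j$, with extremes $\tilde y_\pm$. Given a division, extend $\tilde y$ by $\tilde y_-$ on the low nodes and by $\tilde y_+$ on the high nodes. If a solution $y$ has this record and division, then for every ordinary $i$,
$$\xi_i:=U_i+\lambda w_i^{\tilde s}(\tilde y)=y_i+O(1/n).$$
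So $\xi_i\le\tilde y_-+C/n$ for low $i$, and $\xi_i\ge\tilde y_+-C/n$ for high $i$.

For a fixed division, the $\xi_i$ are independent. The multiset of coordinates of $\tilde y$ does not depend on the division. Therefore each $\xi_i$ is within $2d/n$, in total variation, of one law that depends on neither $i$ nor the division. That law has density at least $c$ on $[-M-1,M+1]$.

If $y$ is relevant and has width above $t$, the two half-lines leave a gap of length at least $t/2$ inside this interval. Their probabilities are then at most $a$ and $b$, where $a+b\le1-ct$. Summing over divisions gives at most $(a+b)^{n/2}$. Since $\tau\log n=o(t)$, summing over records gives at most $e^{-ctn}$.

This bounds the probability that some $T_s(y)=U$ has a relevant solution of width above $t$. It also bounds the mean number of such solutions at $s=1$. Let $\mathcal E_2$ be the event that, for all $s$, every relevant solution has width at most $\epsilon$.

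**Step 3: location.** Let $\mathcal E_3$ be the event that the order statistics of $U$ with ranks within $3\tau n$ of $nz$ lie within $|1-\lambda|\gamma/2$ of $u_z$. Hoeffding's inequality gives $\mathrm P(\mathcal E_3^c)\le e^{-cn}$. Put $\mathcal E=\mathcal E_1\cap\mathcal E_2\cap\mathcal E_3$, so that $\mathrm P(\mathcal E^c)\le e^{-c\epsilon n}$.

On $\mathcal E$, a relevant solution satisfies $U_i=y_i-\lambda y_\circ+O(\epsilon)$ for all but $\tau n$ nodes. Comparing ranks gives
$$|(1-\lambda)y_\circ-u_z|\le|1-\lambda|\gamma/2+O(\epsilon).$$
Hence $y\in\Omega$. A bounded equilibrium is relevant, because the norm of any nonexceptional node lies in $[y_-,y_+]$.

**Step 4: degree.** Consider the bounded open set
$$O=\{y:\ -M<y_-,\ y_+<M,\ \|y\|_\infty<\|U\|_\infty+|\lambda|M+1\}.$$
On $\mathcal E$, Step 3 shows that no $T_s(y)=U$ has a solution on $\partial O$. It also shows that the solutions in $O$ are exactly those in $\Omega$.

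At $s=0$ the only candidate is $y=U+\lambda w\mathbf 1$, with $w=U_\circ/(1-\lambda)$. On $\mathcal E_3$ this is a relevant solution, so it lies in $O$. Its Jacobian determinant is $1-\lambda$. Homotopy invariance of the Brouwer degree gives the signed count.

**Step 5: the complement of $\mathcal E$.** Relevant solutions of $T_1(y)=U$ with width above $\epsilon^2$ have mean number $o(1)$ by Step 2. For the others, the record and $U$ determine $y_\circ$ up to $O(\epsilon^2)$. They then determine the side of every ordinary node, unless its $U_i$ is within $O(\epsilon^2)$ of $(1-\lambda)y_\circ$.

There are thus at most $e^{C\tau n\log n}2^S$ such solutions. Here $S$ is the largest number of $U_i$ in an interval of length $C\epsilon^2$ within a fixed compact set. Covering that set by intervals gives $\mathrm E4^S\le e^{C\epsilon^2n}$. By the Cauchy–Schwarz inequality, their mean number on $\mathcal E_1\setminus\mathcal E$ is at most $\exp(C\epsilon^2n-c\epsilon n)\to0$. ∎

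### *S3. Moments of the Determinant and Proof of Proposition 2*

*Proof of Proposition 2(i).* Consider the ratio $f\{y_i-\lambda\psi(y_i^\dagger)\}/f(y_i-\lambda y_\circ)$. It equals $\exp\{O(\epsilon\log n)\}=1+o(1)$ when both pivots are central. Otherwise it is at most $n^C$, and this case has unweighted probability at most $\exp(-cd^{3/4})$. By Lemma 1(d), excluding $i$ from its own peer set changes the probability of a central triple avoiding $i$ by a factor $1+O(d/n)$. ∎

All later estimates under $\mathrm P_y$ rest on part (i), so they are uniform in $y$. Part (i) remains true after conditioning on there being no exceptional node. That event has $\mathrm P_y$-probability $1-o(1)$.

By part (i), the laws of all rows of $B$ are dominated by one measure $\mu^*$ of mass $1+o(1)$. To construct it, take $1+o(1)$ times the row law under $\mu$, and add the exceptional parts of all $n$ row laws. Put $p=\int b\,\mu^*(db)$. Then
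$$p_j\le\{1+o(1)\}\pi_j+n^{-10},\qquad\sum_jp_j\to1,\qquad\sum_j\sqrt{p_j}\le C\sqrt m.\tag{S.1}$$

**Lemma 2.** *The following hold uniformly for $\zeta$ in compact subsets of $\mathbb C\setminus\{1\}$.*

*(a) $\mathrm E_yD(\zeta)\to(1-\zeta)e^\zeta$.*

*(b) $\mathrm E_y|D(\zeta)|^2\le e^{Cm}$.*

*(c) $\mathrm E_y|D(\zeta)|^2\le C$ if the compact set lies in $\{|\zeta|<\lambda_c\}$.*

*Proof.* Put $\bar B=\mathrm E_yB$. Independence of the rows gives $\mathrm E_yD(\zeta)=\det(I-\zeta\bar B)$. Write $\bar B=\mathbf 1p^\top-V$. Then $0\le V_{ij}\le p_j$, $V_{ii}=p_i$, and the largest row sum $\|V\|_\infty$ is $o(1)$.

Since $\operatorname{tr}V^l\le\|V\|_\infty^{l-1}\sum_jp_j$, we get $\det(I+\zeta V)\to e^\zeta$. The rank-one determinant formula now gives
$$\det(I-\zeta\bar B)=\det(I+\zeta V)\,\{1-\zeta p^\top(I+\zeta V)^{-1}\mathbf 1\}\to e^\zeta(1-\zeta).$$

The same decomposition shows that $G=(I-\zeta\bar B)^{-1}$ has bounded absolute row sums. As $G-I=\zeta G\bar B$, every entry in column $j$ of $G-I$ is $O(p_j)$.

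Put $Z=(B-\bar B)G$, so that $D(\zeta)=\det(I-\zeta\bar B)\det(I-\zeta Z)$. The rows of $Z$ are independent and centred. Distinct principal minors $\det Z_S$ are therefore orthogonal.

Let $\Xi$ be the second-moment matrix of $b^\top G$ under $\mu^*$. A determinant is linear in each row, and a variance is at most a second moment. Integrating one row at a time and then using Hadamard's inequality gives
$$\mathrm E_y|\det Z_S|^2\le|S|!\det\Xi_S\le|S|!\prod_{j\in S}\Xi_{jj}.$$
Moreover, $\Xi_{jj}\le\int b_j^2\,d\mu^*+Cp_j^2$. Hence $\Xi_{jj}\le Cp_j$ and $\operatorname{tr}\Xi\le\sigma^2+o(1)$.

Put $x_j=|\zeta|^2\Xi_{jj}$, and let $\mathsf e_k$ be the $k$-th elementary symmetric polynomial. We have shown that $\mathrm E_y|D(\zeta)|^2\le C\Phi(x)$, where
$$\Phi(x)=\sum_kk!\,\mathsf e_k(x)=\int_0^\infty e^{-t}\prod_j(1+tx_j)\,dt.\tag{S.2}$$
The bound $k!\,\mathsf e_k(x)\le(\sum_jx_j)^k$ proves (c). The inequality $\log(1+a)\le\sqrt a$ gives $\Phi(x)\le2\exp\{(\sum_j\sqrt{x_j})^2/2\}$. With (S.1), this proves (b). ∎

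*Proof of Proposition 2(ii).* Put $H(y)=\prod_i\mathrm Ef\{y_i-\lambda\psi(y_i^\dagger)\}$. By the area formula, the left side of (3.2) equals
$$\int_\Omega H(y)\,\mathrm E_y\{\phi|D(\lambda)|\}\,dy.$$
Apply this to the indicators of $D(\lambda)>0$ and $D(\lambda)<0$, and subtract. Proposition 1 and Lemma 2(a) give $\int_\Omega H\to1/(|1-\lambda|e^\lambda)$. Take $\omega$ proportional to $H$. ∎

### *S4. Proofs of Theorems 1 and 2*

We work under $\mathrm P_y$, along an arbitrary sequence of points $y\in\Omega$. To find limits in law, we may condition on there being no exceptional node.

**Step 1: short cycles.** Draw an arrow from $i$ to $J_i$ with weight $1-\alpha_i$, and one from $i$ to $J_i'$ with weight $\alpha_i$. There are no loops. Give each directed cycle the product of its weights. We claim that the weights of the $l$-cycles, $l\ge2$, converge jointly to independent Poisson processes $\Pi_l$ with intensities $\nu_l/l$.

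Consider factorial moments. For a tuple of vertex-disjoint cycles, we sum a product of arrow probabilities over distinct vertices. We have $\mu_i\le\{1+o(1)\}\mu$, and the total difference between the two sides is $o(1)$. Replacing each $\mu_i$ by $\mu$ therefore changes the sum by $o(1)$. Allowing repeated vertices also changes it by $o(1)$, because $\sum_j\pi_j^2\to0$.

Each factor now depends only on the head and the weight of its arrow. The sum factorizes, and each factor converges weakly to $\nu$. Dividing by the $l$ choices of a starting vertex gives $\nu_l/l$ for each cycle.

It remains to discard tuples of distinct cycles that intersect. In their union, keep one incoming arrow at each vertex. At least one arrow is left over, and it costs a factor $O(1/m+d/n)$ by Lemma 1(a) and (d). Summing the probabilities of the kept arrows over all vertices gives $O(1)$. These tuples thus contribute $o(1)$, and the claim follows.

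**Step 2: the limiting determinant.** The polynomial $D(\zeta)$ is a sum over families of disjoint cycles. An $l$-cycle of weight $x$ contributes the factor $-\zeta^lx$. Define
$$F_l(\zeta)=e^{\zeta^l/l}\prod_{x\in\Pi_l}(1-\zeta^lx),\qquad D_\infty(\zeta)=(1-\zeta)e^\zeta\prod_{l\ge2}F_l(\zeta).$$
The exponential formula for Poisson processes gives $\mathrm EF_l=1$ and $\mathrm E|F_l|^2=\exp\{(|\zeta|\sigma)^{2l}/l\}$. The partial products are therefore a martingale bounded in $L^2$ on every circle of radius below $\lambda_c$. They converge locally uniformly on $\{|\zeta|<\lambda_c\}$.

As a power series, $(1-\zeta)e^\zeta\prod_{l\ge2}e^{\zeta^l/l}=1$. So Step 1 shows that the Taylor coefficients of $D$ converge jointly in law to those of $D_\infty$. Lemma 2(c) and Cauchy's formula give tightness. Hence $D\to D_\infty$ in law, as analytic functions on $\{|\zeta|<\lambda_c\}$.

**Step 3: Theorem 1.** For real $\lambda$,
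$$\mathrm E|F_l(\lambda)|=\exp\Big\{\frac1l\int(|1-\lambda^lx|-1+\lambda^lx)\,d\nu_l\Big\}=\exp\Big\{\frac2l\int(\lambda^lx-1)_+\,d\nu_l\Big\}.$$
Lemma 2(c) gives uniform integrability, so $\mathrm E_y|D(\lambda)|\to|1-\lambda|e^\lambda L(\lambda)$. The limit is finite because $(a-1)_+\le a^2$.

By (3.2), $\mathrm EN^+\to L(\lambda)$. By (3.2), Lemma 2(c) and the Cauchy–Schwarz inequality, $\mathrm E(N^+-N^-)\to0$. Now (3.1) gives the limit of $\mathrm EN$. Also $N=N^+$ with probability tending to one, and $N^+$ is odd on $\mathcal E$. ∎

**Step 4: Theorem 2.** If $\alpha$ is nonrandom, then $\nu_l$ is supported on $[0,\sigma^l]$, since $\max(\alpha,1-\alpha)\le\sigma$. Thus $L(\lambda)=1$. Together with $\mathrm P(N\ge1)\to1$, this gives $\mathrm P(N=1)\to1$.

Stability is immediate if $|\lambda|<1$. Otherwise choose $\varrho$ with $1\le|\lambda|<\varrho<\lambda_c$. On $\{|\zeta|\le\varrho\}$, no $F_l$ vanishes, and
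$$|\log F_l(\zeta)|\le\varrho^l\Big|\sum_{x\in\Pi_l}x-\frac1l\Big|+C\varrho^{2l}\sum_{x\in\Pi_l}x^2.$$
The right side has mean at most $C(\varrho\sigma)^l$, which is summable. So the only zero of $D_\infty$ in this disc is a simple zero at $1$.

When there is no exceptional node, $B\mathbf 1=\mathbf 1$. By Hurwitz's theorem, with $\mathrm P_y$-probability $1-o(1)$ all other eigenvalues of $B$ have modulus below $1/\varrho$. For $\lambda<1$, every eigenvalue of $\lambda B-I$ then has negative real part. As in Step 3, the mean number of solutions at which this fails tends to zero. ∎

### *S5. Proof of Theorem 3*

The upper bound follows from (3.1), (3.2) and Lemma 2(b). For the lower bound, it suffices to show that $\mathrm E_y|D(\lambda)|\ge e^{cm}$ after conditioning on there being no exceptional node.

For a law $\rho$ on $\mathbb R$ with a density, let $\mathcal T\rho$ be the law of
$$\lambda\{(1-\alpha)g+\alpha g'\}+\xi.$$
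Here $g,g'\sim\rho$ and $\xi\sim N(0,1)$, and all four variables are independent. This is a smoothing transform of the kind studied by Durrett and Liggett (1983), with added noise. Below, $\|\cdot\|$ applied to laws denotes total variation distance.

**Lemma 3.** *If $v>0$ and $|\lambda|\sigma>1$, then $c_0:=\inf_\rho\|\mathcal T\rho-\rho\|>0$.*

*Proof.* The law $\mathcal T^l\rho$ is that of $\sum_u\lambda^lW_ug_u$ plus a noise term. Here $u$ runs over the leaves of a binary tree of depth $l$, and $W_u$ is the product of the weights along its branch. Put $A_u=W_u^2/\sigma^{2l}$. Then $S_l=\sum_uA_u$ is a martingale with mean one, and we use the standard argument of Kahane and Peyrière (1976).

By Bernoulli's inequality,
$$\mathrm E\{\alpha^3+(1-\alpha)^3\}=1-3v<(1-2v)^{3/2}=\sigma^3.$$
So $\mathrm E\sum_uA_u^{3/2}$ decays geometrically, and $\max_uA_u\to0$. For independent centred variables, $\mathrm E|\sum X_u|^{3/2}\le2\sum\mathrm E|X_u|^{3/2}$ (von Bahr and Esseen, 1965). Hence $\mathrm E|S_{l+1}-S_l|^{3/2}$ also decays geometrically, and the limit $S_\infty$ has mean one.

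The probability $a=\mathrm P(S_\infty=0)$ satisfies $a=(1-h)a+ha^2$, where $h=\mathrm P(0<\alpha<1)>0$. Thus $a=0$. It follows that, in probability,
$$\sum_u\min(1,\lambda^{2l}W_u^2)\ge S_l\,\min\{(\lambda\sigma)^{2l},\,1/\max_uA_u\}\to\infty.\tag{S.3}$$

Let $\mathcal Q(X,t)=\sup_x\mathrm P(x\le X\le x+t)$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for independent $X_u$ and $0<t_u\le t$,
$$\mathcal Q\Big(\sum_uX_u,t\Big)\le Ct\Big[\sum_ut_u^2\{1-\mathcal Q(X_u,t_u)\}\Big]^{-1/2}.$$
Choose $t$ with $\mathcal Q(\rho,t)=1/2$. Condition on the weights, discard those equal to zero, and take $t_u=t\min(1,|\lambda|^lW_u)$. By (S.3), there is an $l$, not depending on $\rho$, for which $\mathcal Q(\mathcal T^l\rho,t)\le1/4$.

Hence $\|\mathcal T^l\rho-\rho\|\ge1/4$. As $\mathcal T$ is $2$-Lipschitz, $\|\mathcal T\rho-\rho\|\ge2^{-l-2}$. ∎

**Step 1: restriction to a window.** Let $\mathcal K=\{j:|j-nz|\le Km\}$, with $K$ large and fixed. Put $r=|\mathcal K|\le3Km$. By Lemma 1(a), some $\theta_K=Ce^{-cK^2}$ bounds both $\sum_{j\notin\mathcal K}p_j$ and the probability that a given node has a pivot outside $\mathcal K$.

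With probability at least $\exp(-6K\theta_Km)$, all nodes of $\mathcal K$ have their pivots in $\mathcal K$. The matrix $I-\lambda B$ is then block triangular. Its outer diagonal block is independent of the rows in $\mathcal K$. That block has mean determinant at least $1/2$ for large $K$, because the $l$-th power of the outer block of $\bar B$ has trace at most $\theta_K^l$. Therefore
$$\mathrm E_y|D(\lambda)|\ge\tfrac12e^{-6K\theta_Km}\,\mathrm E|\det\Gamma|.\tag{S.4}$$
Here $\Gamma$ is the inner block of $I-\lambda B$, with its independent rows conditioned to have pivots in $\mathcal K$. Let $\mu_K$ be $\mu$ conditioned in the same way.

**Step 2: the regularized determinant.** Put $\Delta=\det(\Gamma^\top\Gamma+\delta^2I)^{1/2}$. We show that there is a $c_1>0$ such that, for every large fixed $K$, every fixed $\delta\in(0,1)$ and all large $n$,
$$\mathrm E\Delta\ge e^{c_1m}.\tag{S.5}$$

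For a fixed $R$, put
$$\mathcal I=\int_{[-R,R]^r}\prod_{i\in\mathcal K}\varphi\{(\Gamma g)_i\}\,dg,\qquad\rho_g(t)=\int\varphi(t-\lambda b^\top g)\,d\mu_K,$$
where $b$ is the row associated with a triple. Independence of the rows and Proposition 2(i) give
$$\mathrm E\mathcal I\le e^{o(m)}\int_{[-R,R]^r}\prod_i\rho_g(g_i)\,dg.$$

For $g$ in the cube, $\rho_g$ is a normal mixture with means in $[-|\lambda|R,|\lambda|R]$. The mixing laws form a compact set. So for every $\kappa>0$ there is a finite family $\mathcal F$ of densities, not depending on $n$, with the following property. Each such $\rho_g$ has some $\rho\in\mathcal F$ with $\|\rho_g-\rho\|\le\kappa$ and with $\rho_g\le e^\kappa\rho$ on $[-R,R]$. Thus
$$\mathrm E\mathcal I\le e^{\kappa r+o(m)}\sum_{\rho\in\mathcal F}\mathrm P_{g\sim\rho^{\otimes r}}(\|\rho_g-\rho\|\le\kappa).$$

Fix $\rho\in\mathcal F$. By Lemma 3, there is a Borel set $S$ with $\mathcal T\rho(S)-\rho(S)\ge c_0$. The two pivots are distinct, so the mean of $\rho_g(S)$ is within $\theta_K+o(1)$ of $\mathcal T\rho(S)$. If $\theta_K$ and $\kappa$ are below $c_0/5$, the event in the last display forces $\rho_g(S)$ to fall at least $c_0/2$ below its mean.

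Changing $g_j$ changes $\rho_g(S)$ by at most $2\pi_j$, and $\sum_j\pi_j^2\le C/m$. The bounded-differences inequality bounds the probability by $e^{-4c_1m}$, where $c_1$ does not depend on $K$, $R$ or $\kappa$. Taking also $\kappa<c_1/(3K)$ gives $\mathrm E\mathcal I\le e^{-2c_1m}$.

On the other hand, let $g$ be centred normal with covariance $(\Gamma^\top\Gamma+\delta^2I)^{-1}$, given $\Gamma$. Then $\mathcal I\ge\Delta^{-1}\mathrm P(g\in[-R,R]^r)$. By Šidák (1967), a centred normal vector lies in a symmetric box with probability at least the product of the marginal probabilities. Each variance here is at most $\delta^{-2}$. So for $R$ large, depending on $K$ and $\delta$, we have $\mathcal I\ge\Delta^{-1}e^{-c_1m}$.

Thus $\mathrm E\Delta^{-1}\le e^{-c_1m}$, and Jensen's inequality gives (S.5).

**Step 3: a lower bound for one row.** From here on, $C$ may depend on $K$ but not on $\delta$. For $x\in\mathbb R^{\mathcal K}$, put $h_i(x)=\mathrm E|(\Gamma x)_i|$. We claim that
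$$\sum_{j\ne i}|x_j-x_i/\lambda|\le Cr\,h_i(x).\tag{S.6}$$

Put $u_j=x_j-x_i/\lambda$ and $\ell_{ab}=(1-\alpha_i)u_a+\alpha_iu_b$. Then $(\Gamma x)_i=-\lambda\ell_{J_iJ_i'}$. Since $v>0$, we have $\alpha_i\in[c,1-c]$ with probability at least $c$. Fix a degree for which this holds.

For $a<b<j$ we have $u_b=\ell_{ab}+\ell_{bj}-\ell_{aj}$. Hence
$$|u_a|+|u_b|+|u_j|\le C(|\ell_{ab}|+|\ell_{bj}|+|\ell_{aj}|).$$
Split $\mathcal K\setminus\{i\}$ into consecutive blocks with sizes between $n/d$ and $2n/d+2$. Summing over the triples in a block gives $\sum_a|u_a|\le C(d/n)\sum_{a<b}|\ell_{ab}|$ for that block. By Lemma 1(b), each of these pairs is the pair of pivots with probability at least $d/(Cmn)$. Summing over blocks and averaging over such degrees proves (S.6).

**Step 4: removing the regularization.** We use the following comparison, which is familiar from the theory of zonoids (Vitale, 1991). Suppose an independent random linear form $\ell$ satisfies $\mathrm E|\ell(x)|\le a\,h_i(x)$ for all $x$. Then replacing row $i$ by $\ell$ multiplies the mean absolute determinant by at most $a$. To see this, condition on the other rows and take $x$ to be their cofactor vector.

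Call two of the nodes in $\mathcal K$ nodes $1$ and $2$, and let $\bar x$ be the mean of the other coordinates. By (S.6), we may replace row $1$ by $\bar x-x_1/\lambda$ and row $2$ by $\bar x-x_1$, at a total cost of $Cr$.

Since $\lambda\ne1$, these two forms have common kernel $\mathcal V=\{x:x_1=\bar x=0\}$. They span a parallelogram of area $|1-1/\lambda|/\sqrt{r-2}$. Let $\Gamma'$ consist of the other $r-2$ rows, restricted to $\mathcal V$ and written in an orthonormal basis. Then
$$\mathrm E|\det\Gamma'|\le Cr^{3/2}\,\mathrm E|\det\Gamma|.\tag{S.7}$$

Let $x\in\mathcal V$ and $i\ne1,2$. The condition $\bar x=0$ gives
$$(r-3+\lambda)\,x_i/\lambda=-\sum_{j\ne1,2,i}(x_j-x_i/\lambda).$$
With (S.6), this yields $|x_i|\le Ch_i(x)$, and then $r^{-1}\|x\|_1\le Ch_i(x)$. So any row of $\Gamma'$ may be replaced by a uniformly random coordinate form $x\mapsto x_j$, at a cost of $C$.

Let $\Gamma'_{S,T}$ be obtained by replacing the rows in $S$ by the coordinate forms indexed by $T\subset\mathcal K$, where $|S|=|T|=k$. Applying the comparison $k$ times gives
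$$\frac{k!}{r^k}\sum_T\mathrm E|\det\Gamma'_{S,T}|\le C^k\,\mathrm E|\det\Gamma'|.$$
Put $\Delta'=\det(\Gamma'^\top\Gamma'+\delta^2I)^{1/2}$. The Cauchy–Binet formula gives $\Delta'^2=\sum_{S,T}\delta^{2|S|}(\det\Gamma'_{S,T})^2$. Therefore
$$\mathrm E\Delta'\le\mathrm E|\det\Gamma'|\sum_k\frac{(C\delta r^2)^k}{(k!)^2}\le e^{2r\sqrt{C\delta}}\,\mathrm E|\det\Gamma'|.\tag{S.8}$$

In suitable orthonormal bases, $\Gamma'$ is $\Gamma$ with two rows and two columns deleted. The singular values interlace and are at most $Cr$, so $\Delta'\ge\delta^2(Cr)^{-4}\Delta$. Combining this with (S.4), (S.5), (S.7) and (S.8) gives
$$\log\mathrm E_y|D(\lambda)|\ge m\{c_1-6K\theta_K-6K\sqrt{C\delta}\}-O(\log n).$$
Choose $K$ large and then $\delta$ small. The right side is then at least $c_1m/2$ for large $n$. ∎

### *S6. Proof of Theorem 4*

Here $\alpha_i=0$, and each row of $B$ has at most one nonzero entry. Expanding the determinant and taking absolute values gives $\mathrm E_y|D(\lambda)|\le\Phi(|\lambda|p)$, with $\Phi$ as in (S.2).

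For the lower bound, condition on there being no exceptional node. Then $D(\lambda)=\prod(1-\lambda^l)$, where the product runs over the cycles of the map $i\mapsto J_i$ and $l$ is the cycle length. Put $p_j'=\min_{i\ne j}\mathrm P_y(J_i=j)$. For $k\ge2$, the mean number of $k$-cycles is at least $(k-1)!\,\mathsf e_k(p')$.

Given one cycle, the product over the others has mean absolute value at least $c$. Indeed, only lengths with $|\lambda|^l<2$ can give a factor of modulus below one. Those factors are bounded away from zero, and their mean number is $O(1)$, so Jensen's inequality applies. There are at most $n$ cycles, and hence
$$\mathrm E_y|D(\lambda)|\ge cn^{-2}\sum_{k\ge2}|\lambda|^kk!\,\mathsf e_k(p')\ge cn^{-2}\{\Phi(|\lambda|p')-C\}.$$

By Lemma 1(c), Lemma 1(d) and Proposition 2(i), both $p_j$ and $p_j'$ are asymptotic to $m_z^{-1}\varphi\{(j-nz)/m_z\}$ on every window $|j-nz|\le Km$. Lemma 1(a) and (S.1) control their tails. Thus, locally uniformly in $t\ge0$,
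$$\frac1{m_z}\sum_j\log(1+|\lambda|t\,m_zp_j)\to\int\log\{1+|\lambda|t\varphi(x)\}\,dx,$$
and likewise for $p'$. The left side is at most $C\sqrt t$, by (S.1).

Laplace's method in (S.2) now shows that $m_z^{-1}\log\Phi(|\lambda|p)$ and $m_z^{-1}\log\Phi(|\lambda|p')$ both tend to $\Sigma(\lambda)$. The function being maximized has slope $|\lambda|-1>0$ at zero, so $\Sigma(\lambda)>0$. Equations (3.1) and (3.2) complete the proof. ∎
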